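# The Price of a Common Reading: Sharp Limits for Social Learning with Shared Interpretations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rodríguez Farrés and Cerquides introduced a model of social learning in which agents pool their interpretations of the hypotheses, that is, their likelihoods, as well as their beliefs. They showed that, under logarithmic pooling, an influential agent who misreads the data can corrupt the population. We ask whether any other way of reaching a common interpretation can prevent this.

With at least four hypotheses and three signals, none can. If at most a fraction $\delta$ of the agents misread the data, the smallest worst-case failure probability over all protocols that end in consensus is $\delta-O(\delta^2)$, whatever the size of the population. Copying one agent chosen at random is therefore asymptotically optimal, and it is exactly optimal for infinitely many values of $\delta$. The bound needs no independence, continuity or symmetry axiom, and it covers randomized protocols and any fixed period of calibration on data. It holds for coherent, almost identical agents who would have learned the truth had they shared only beliefs.

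The threshold is exact. With at most three hypotheses, or with two signals, a suitable consensus tolerates a constant fraction of misreaders without ever failing. The same is true for any number of hypotheses and signals if one agent may keep a slightly different interpretation.

## 1 Introduction

A community that faces a stream of evidence often tries to settle on one way of reading it. Laboratories harmonize their standards, and committees issue a common model of what each hypothesis predicts. The usual justification is the wisdom of crowds: if almost everyone reads the evidence correctly, a sensible common reading should be more reliable than a typical individual one.

Rodríguez Farrés and Cerquides [1] gave a model in which this claim can be examined. Agents pool beliefs over one network and interpretations over another, interpretations reach a consensus, and the population learns the hypothesis that fits the data best under that consensus. Their central question is whether sharing interpretations helps or hurts. They show that it can do either. Their corruption theorem uses one pooling rule and gives almost all the influence over interpretations to a misreading agent. This leaves open whether a balanced network or a more robust rule would remove the danger.

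We answer this for all protocols at once, and obtain three findings.

First, with at least four hypotheses and three signals, there is no jury theorem for interpretations. If up to $b$ of $n$ agents misread the data, adopting the interpretation of a random agent fails with probability at most $b/n$. No protocol that ends in consensus improves on this to first order in $b/n$ (Theorem 4.1). A deterministic, data-free protocol is defeated by a single misreader, however large the population (Corollary 4.3).

Second, these are exactly the cases in which the jury theorem fails. With at most three hypotheses, or with two signals, some consensus protocol never fails when $b/n$ is below a constant (Theorem 5.1).

Third, the obstacle is agreement itself. If one agent may end with an interpretation different from that of the others, a constant fraction of misreaders can always be tolerated. In the populations behind the first finding, the learning rate that can be guaranteed is of the order of the disagreement that remains (Theorem 6.1).

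**A running example.** Laboratories sequence samples of a virus with three variants. They must decide whether one variant dominates or the first two co-circulate. They agree on how to compare the three dominance hypotheses, and differ slightly in their standard for declaring co-circulation. This scenario, set up in Section 3.4, is also the construction behind the lower bound.

## 2 Related work

**Social learning and shared models.** We use the log-linear belief update of non-Bayesian social learning [2, 3, 4]. Golub and Jackson [5] showed that averaging opinions is wise when no agent retains a non-vanishing influence. Likelihoods are estimated from data in [6], selected from a network by their fit in [7], and pooled in [1]. Each of these works studies particular rules, whereas our lower bound concerns every rule. Su and Vaidya [8] use Tverberg points to protect belief aggregation from faulty agents. Our positive results apply the closely related centerpoint to log-likelihoods.

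**Impossibility theorems.** Dictatorship theorems for aggregating classifications [9], including the recent quantitative version of Filmus [10], assume that objects are aggregated one at a time. Chichilnisky's theorem on decisive majorities [11] assumes continuity. Theorem 4.1 assumes neither. Proposition 5.2, a complement to it, adapts Chichilnisky's degree argument.

**Supermajorities and Helly numbers.** It is known that the consistency of supermajority verdicts is governed by the size of minimal inconsistent sets. See Dietrich and List [12] in judgment aggregation, and the dual Helly, hollow star and projection numbers of Bousquet, Hanneke, Moran and Zhivotovskiy [13] in learning theory. We use this principle. The projection number of halfspaces is finite [13], which is essentially the two-hypothesis case of Theorem 5.1.

The decision cells of an interpretation form a Kullback–Leibler Voronoi diagram [14], and it is classical in the Euclidean case that not every partition by linear scores is a Voronoi diagram [15]. What is new here is that this restriction makes the multiclass projection number infinite exactly when there are at least four hypotheses and three signals, together with the resulting sharp minimax bound.

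**Roadmap.** Section 3 presents the model. Section 4 states the lower bound, Section 5 treats the remaining numbers of hypotheses and signals, and Section 6 drops the requirement of consensus. Sections 7 and 8 discuss the results and conclude. All proofs are in the appendices.

## 3 Model

### 3.1 Notation and preliminaries

There are $m\ge2$ hypotheses, forming a set $\Theta$, and $k\ge2$ signals, forming $S=\{1,\dots,k\}$. We write $\Delta(S)$ for the simplex and $\operatorname{ri}\Delta(S)$ for the full-support distributions. Distances between distributions are in $\ell_1$.

An *interpretation* $l$ assigns a *reading* $l(\cdot\mid\theta)\in\operatorname{ri}\Delta(S)$ to each hypothesis. A *score* is any family $u=(u_\theta)_{\theta\in\Theta}$ of vectors in $\mathbb R^S$. The score $u$ *reads $f$ as $\theta$* if
$$\langle f,u_\theta-u_{\theta'}\rangle>0\qquad\text{for all }\theta'\ne\theta .$$
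Replacing each $u_\theta$ by $c+au_\theta$, with $c\in\mathbb R^S$ and $a>0$, changes no verdict.

An interpretation reads $f$ as $\theta$ if the score $\log l$ does. Equivalently, $\theta$ is the unique minimizer of $D_{\rm KL}(f\,\|\,l(\cdot\mid\theta))$. By Gibbs' inequality, an interpretation with distinct readings reads $l(\cdot\mid\theta)$ as $\theta$.

### 3.2 Agents, hypotheses, and signals

Fix $\gamma\in(0,1/(3k)]$ and let $\Delta_\gamma=\{f\in\Delta(S):\min_sf(s)\ge\gamma\}$. An *environment* is a pair $(f,\theta^\star)\in\Delta_\gamma\times\Theta$, consisting of a data distribution and a ground truth. Agent $i\in\{1,\dots,n\}$ observes signals $\omega_{it}\sim f$, independent across agents and periods. All agents thus face the same data distribution, which removes the harm from heterogeneity identified in [1].

Agent $i$ starts with an interpretation $l_{i,0}$. She is *accurate* if $l_{i,0}$ reads $f$ as $\theta^\star$, so that she would learn the truth alone.

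Following [1], an initial profile and a list of environments are *coherent* with regions $\mathcal T(\theta)\subseteq\Delta(S)$ if two conditions hold. Every $l_{i,0}(\cdot\mid\theta)$ lies in $\mathcal T(\theta)$, and the data of each environment lie in the region of its ground truth and in no other.

### 3.3 Protocols and the update rule

The belief network $A$ is row-stochastic and primitive, with stationary distribution $\pi$. Starting from fixed full-support beliefs,
$$\mu_{i,t}(\theta)\ \propto\ l_{i,t}(\omega_{it}\mid\theta)\prod_j\mu_{j,t-1}(\theta)^{A_{ij}} .$$
This is the belief update of [1]. We replace its likelihood-pooling step by an arbitrary procedure.

**Definition 3.1 (Protocol).** A *protocol* with horizon $T\in\{0,1,2,\dots\}$ produces interpretations $l_{i,t}$ that converge almost surely to interpretations $l_{i,\infty}$. For each initial profile, the limits are a measurable function of the signals of the first $T$ periods and of a random seed. The seed is independent of the signals, and its law does not depend on the environment. The protocol is *consensual* if all the limits coincide, and *data-free* if $T=0$.

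The dependence on the initial profile is unrestricted, and the protocol may know $A$, $\gamma$ and the bound $b$ below. The logarithmic pool of [1] is a deterministic, data-free, consensual protocol. *Belief-only learning* is the protocol $l_{i,t}=l_{i,0}$. The protocols we construct run on any strongly connected network, since the initial profile can be relayed to everyone in $n-1$ periods.

**Lemma 3.2 (Long-run beliefs).** *Let $\bar u_\theta=\sum_j\pi_j\log l_{j,\infty}(\cdot\mid\theta)$. Almost surely, for all $i,\theta,\theta'$,*
$$\frac1t\log\frac{\mu_{i,t}(\theta)}{\mu_{i,t}(\theta')}\longrightarrow\langle f,\bar u_\theta-\bar u_{\theta'}\rangle .$$

The *learning rate* is $R=\min_{\theta\ne\theta^\star}\langle f,\bar u_{\theta^\star}-\bar u_\theta\rangle$. The population *learns* if $R>0$, that is, if beliefs concentrate on the truth exponentially fast. Otherwise it *fails*. If $R<0$, every agent's belief in the truth tends to zero exponentially fast.

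**Definition 3.3 (Price of consensus).** For $b\ge1$,
$$V(n,b)=\inf\ \sup\ \Pr(\text{the population fails}).$$
The infimum is over consensual protocols of all horizons. The supremum is over initial profiles and environments in which at least $n-b$ agents are accurate.

For comparison, a majority vote over the agents' separate conclusions is always correct when $n>2b$.

### 3.4 A running example: reading the variants

Let $k=3$. For $\theta=1,2,3$, hypothesis $\theta$ says that variant $\theta$ dominates. Hypothesis $0$ says that variants 1 and 2 co-circulate. A laboratory is described by $a>0$ and $y\in\mathbb R^3$, through
$$l(s\mid\theta)=\frac{e^{a\mathbf 1\{s=\theta\}}}{e^a+2}\quad(\theta=1,2,3),\qquad l(s\mid0)=\frac{e^{ay_s}}{e^a+2}.$$
Its verdict on data $f$ is given by the largest of $f(1),f(2),f(3)$ and $\langle f,y\rangle$. We call $y$ its *standard*. Since $l(\cdot\mid0)$ must sum to one, a standard can be held only if, for some $a>0$,
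$$e^{ay_1}+e^{ay_2}+e^{ay_3}=e^a+2. \tag{1}$$

## 4 The Price of Consensus: No Jury Theorem

**Theorem 4.1 (Random copying is asymptotically optimal).** *Let $m\ge4$ and $k\ge3$. For all $b\ge1$ and $n\ge5b$,*
$$\frac{b}{n+(4k+3)b}\ \le\ V(n,b)\ \le\ \frac bn .$$
*The upper bound is achieved by letting everyone adopt the interpretation of one uniformly chosen agent. Moreover, for every integer $r_0\ge5$ there is an integer $r\in[r_0,r_0+4k+2]$ such that $V(rb,b)=1/r$ for all $b\ge1$.*

With $\delta=b/n$, the lower bound is $\delta/(1+(4k+3)\delta)$. Enlarging the population at a fixed proportion of misreaders does not reduce it.

The bound comes from populations with none of the features usually blamed for a failure of social learning.

**Theorem 4.2 (A population that no common interpretation can represent).** *Let $m\ge4$, $k\ge3$, $b\ge1$, $n\ge5b$ and $\varepsilon>0$. There are an initial profile, a finite list of environments, and a probability $Q$ on that list with the following properties.*

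1. *The profile and the environments are coherent with disjoint convex regions. All data distributions lie within $\varepsilon$ of one distribution $q\in\Delta_\gamma$. Any two agents' readings of the same hypothesis lie within $2\varepsilon$ of each other.*
2. *In every environment, at least $n-b$ agents are accurate.*
3. *Belief-only learning succeeds in every environment, on every belief network with $\max_j\pi_j\le1/(5b)$. This includes all doubly stochastic networks.*
4. *Every interpretation is inaccurate on a set of environments of $Q$-probability at least $b/(n+(4k+3)b)$. Unless it gives four hypotheses the same reading, there is such a set on which a false hypothesis fits strictly better than the truth.*

Taking $b=1$ gives the following.

**Corollary 4.3 (One misreader suffices).** *Let $m\ge4$, $k\ge3$ and $n\ge5$. There is an initial profile on which every deterministic, data-free, consensual protocol fails in some environment with at least $n-1$ accurate agents. In that environment, belief-only learning succeeds on every doubly stochastic network.*

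**Remark 4.4.** By property 4, the failures behind the lower bound are of two kinds. Either the population discards the truth exponentially fast, or the consensus erases the difference between the truth and three rivals. In the second case, if $\sum_t\|l_{i,t}-l_{i,\infty}\|<\infty$ for all $i$, as in [1], then recursion (5) below keeps the corresponding log-belief ratios bounded. For such protocols the lower bound therefore holds even if learning only means $\mu_{i,t}(\theta^\star)\to1$.

**In the running example.** Near a certain critical standard, the standards for which (1) has no positive solution form a strictly convex region. We place the $n$ laboratories along a short arc of its boundary. An environment corresponds to a chord of the arc, and the at most $b$ laboratories beyond that chord misread it. A few further environments confine any successful standard to the vicinity of the arc.

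A standard on the correct side of every chord then lies inside the convex region, so no interpretation expresses it. Belief-only learning effectively averages the laboratories' standards, and the average does lie inside. The population can thus act on a standard that none of its members could hold, and it loses this ability when it agrees on an interpretation.

## 5 When Consensus Can Be Safe

**Theorem 5.1 (Few hypotheses or binary signals).** *Suppose $m\le3$ or $k=2$. If $n>mkb$, then $V(n,b)=0$, and this value is attained by a deterministic, data-free protocol.*

Together, Theorems 4.1 and 5.1 give a complete dichotomy. **A consensus of interpretations can tolerate a positive fraction of misreaders if and only if there are at most three hypotheses or only two signals.**

For $k\ge3$, the protocols of Theorem 5.1 are necessarily discontinuous. This excludes the logarithmic and linear pools on every network.

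**Proposition 5.2 (Continuous protocols).** *Let $k\ge3$ and $m\ge2$. There is $c_0>0$, independent of $n\ge3$, with the following property. Consider a deterministic, data-free, consensual protocol whose limit is continuous in the initial profile. It fails for some profile and environment in which at least $n-1$ agents would each learn the truth alone at rate at least $c_0$.*

## 6 Consensus Versus Dissent

We now allow the limits $l_{j,\infty}$ to differ. Their *residual disagreement* is
$$D=\max_\theta D_\theta,\qquad D_\theta=-\log\sum_s\prod_jl_{j,\infty}(s\mid\theta)^{\pi_j}.$$
By Hölder's inequality each $D_\theta$ is nonnegative, and $D=0$ exactly at consensus. The quantity $D_\theta$ has the form of the diversity bonus of [1].

**Theorem 6.1 (Disagreement sets the learning rate).**

1. *In the setting of Theorem 4.2, consider any protocol with horizon $T$, consensual or not. In some environment of the list,*
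$$\Pr(R\le D)\ \ge\ \frac b{n+(4k+3)b}-nT\varepsilon .$$
2. *Let $m,k\ge2$ be arbitrary, let $n>mkb$, and fix any belief network and any $\varepsilon'>0$. There is a deterministic, data-free protocol in which agents $2,\dots,n$ end with a common interpretation, agent 1 ends with readings within $\varepsilon'$ of theirs, and the population learns whenever at least $n-b$ agents are accurate. Its rate satisfies $R\ge cD$, where $c>0$ depends on the profile and the environment but not on $\varepsilon'$.*

One dissenter with any positive influence is enough to restore a jury theorem. Approximate consensus is still costly, because the rate that can be guaranteed vanishes with the disagreement.

## 7 Discussion

**Why the two channels differ.** Pooling beliefs averages scores, and scores form a vector space. Pooling interpretations must return $m$ normalized distributions. With at most three hypotheses, normalization places no restriction on verdicts over $\Delta_\gamma$ (Lemma B.2). With four hypotheses and three signals, it excludes a region with a curved convex boundary. Verdicts supported by arbitrarily large majorities can jointly force the score into that region.

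**Influence is not the only cause of corruption.** The agents of Theorem 4.2 are honest, coherent and nearly identical, and none needs to be influential. Each is wrong in a few environments, and different agents are wrong in different ones. There is consequently no fixed set of faulty agents for a robust rule to filter out.

**Limitations and future work.** The results are worst-case statements. The margins by which agents are accurate in Theorem 4.2 shrink with $b/n$ and with $\varepsilon$. For data-free protocols, replicating the agents shows that they need not shrink with $n$ at a fixed ratio $b/n$. For continuous protocols, Proposition 5.2 gives a constant margin.

The horizon $T$ is arbitrary, but it is fixed before the profile is chosen. A protocol with unlimited access to the signals could estimate $f$ and tailor its consensus to it. The positive results assume a common data distribution. We do not know whether $V(n,b)=b/n$ for all $n$ and $b$ in the range of Theorem 4.1.

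## 8 Conclusions

We determined when a population can agree on one interpretation of the evidence without losing the reliability of its majority. This is possible with at most three hypotheses or with binary signals. In every other case, the best consensus is, to first order, as reliable in the worst case as one member chosen at random. A small amount of persistent disagreement removes the obstruction.

## Appendix A. Standards That Come from an Interpretation

Here $k\ge3$ and the hypotheses are $0,1,2,3$. We merge the signals $3,\dots,k$ by writing $[s]=\min(s,3)$, and denote by $[f]$ the image of $f$ on $\{1,2,3\}$. Let
$$q(1)=q(2)=\tfrac13,\qquad q(s)=\tfrac1{3(k-2)}\quad(s\ge3).$$
All entries of $q$ exceed $\gamma$. A distribution $h$ on $\{1,2,3\}$ lifts to $\hat h(s)=3q(s)h([s])$, and $[\hat h]=h$. The unit vectors of $\mathbb R^3$ are $e_1,e_2,e_3$.

For $y\in\mathbb R^3$ define the score $u^y$ by
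$$u^y_0(s)=y_{[s]},\qquad u^y_\theta(s)=\mathbf 1\{[s]=\theta\}\quad(\theta=1,2,3).$$
Put
$$G(a,y)=\sum_{s=1}^3e^{ay_s}-e^a-2,\qquad Y=\Big\{y:\max_sy_s<1,\ \sum_sy_s<1\Big\},$$
$$M=\{y\in Y:G(a,y)=0\text{ for some }a>0\}.$$
If $a>0$ and $G(a,y)=0$, then
$$l^{a,y}(s\mid\theta)=\frac{3q(s)\,e^{au^y_\theta(s)}}{e^a+2} \tag{2}$$
is an interpretation with the same verdicts as $u^y$.

We have $G(a,y)=a(\sum_sy_s-1)+O(a^2)$ as $a\to0$, and $G(a,y)\le3e^{a\max_sy_s}-e^a$. Hence, uniformly for $y$ in a compact subset of $Y$,
$$G(a,y)<0\quad\text{for all small }a>0\text{ and all large }a. \tag{3}$$
It follows that $M$ is relatively closed in $Y$, and that $M$ contains every $y\in Y$ with $G(a,y)\ge0$ for some $a>0$.

**Lemma A.1 (Limits of interpretations).** *Let $l^r$ be interpretations with $\log l^r(\cdot\mid\theta)=c_r+a_ru^r_\theta$, where $c_r\in\mathbb R^S$ and $a_r>0$. If $u^r\to u^y$ with $y\in Y$, then $y\in M$.*

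**Proof.** Let $q_r$ be the distribution proportional to $e^{c_r}$. Since each reading sums to one,
$$\sum_sq_r(s)e^{a_ru^r_\theta(s)}\quad\text{does not depend on }\theta. \tag{4}$$
Pass to a subsequence along which $q_r\to q_\infty\in\Delta(S)$ and $a_r\to a\in[0,\infty]$. Let $h=[q_\infty]$.

Suppose $a=\infty$, and put $\zeta=(1-\max_sy_s)/2>0$. For large $r$ and all $s$, we have $l^r(s\mid0)\le e^{-a_r\zeta}\,l^r(s\mid[s])$. Summing over $s$ gives $1\le3e^{-a_r\zeta}$, a contradiction.

Suppose $a=0$. Subtract 1 in (4), divide by $a_r$ and take limits. This gives $h(1)=h(2)=h(3)=\langle h,y\rangle$. Hence $\sum_sy_s=1$, again a contradiction.

So $0<a<\infty$. In the limit, (4) says that the three numbers $1+(e^a-1)h(\theta)$ all equal $\sum_sh(s)e^{ay_s}$. Thus $h$ is uniform and $G(a,y)=0$. ∎

**Lemma A.2 (A critical standard).** *For each $\sigma\in(\frac13,\frac12)$ there are $y^*=(\tau,\tau,-\sigma)\in Y$, with $\frac12<\tau<\frac{1+\sigma}2$, and $a^*>0$ such that:*

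- *$G(a,y^*)\le0$ for all $a>0$, with equality only at $a^*$;*
- *$\partial_a^2G(a^*,y^*)<0$.*

*Moreover, $a^*\to0$ as $\sigma\downarrow\frac13$.*

**Proof.** Let $y(\tau)=(\tau,\tau,-\sigma)$ and $\tau_1=(1+\sigma)/2<3/4$. Then $y(\tau)\in Y$ for $\tau<\tau_1$. Since $2e^{a/2}\le e^a+1$ and $e^{-a\sigma}<1$ for $a>0$, we have $y(\frac12)\notin M$.

At $y(\tau_1)$, both $G$ and $\partial_aG$ vanish at $a=0$, while
$$\partial^2_aG(0,y(\tau_1))=\tfrac12(3\sigma-1)(\sigma+1)>0.$$
So $G(a,y(\tau_1))>0$ for some $a>0$, and $y(\tau)\in M$ for $\tau$ slightly below $\tau_1$.

Let $\tau$ be the least element of $[\frac12,\tau_1)$ with $y(\tau)\in M$, and set $y^*=y(\tau)$. By minimality, $G(\cdot,y^*)\le0$ on $(0,\infty)$. This function has a positive zero $a^*$, and every positive zero has multiplicity at least two. By Rolle's theorem, a sum of four real exponentials with distinct exponents has at most three real zeros, counted with multiplicity. One zero is $a=0$. Hence $a^*$ is the only positive zero and is exactly double.

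Now let $\sigma\downarrow\frac13$. The inequality $0=G(a^*,y^*)\le2e^{3a^*/4}-e^{a^*}$ shows that $a^*$ stays bounded. Any limit point $(a,\tau')$ of $(a^*,\tau)$ has $a\ge0$ and $\tau'\le\frac23$. With $w=e^{a/3}$,
$$0=G\big(a,(\tau',\tau',-\tfrac13)\big)\le G\big(a,(\tfrac23,\tfrac23,-\tfrac13)\big)=-\frac{(w-1)^3(w+1)}{w}.$$
Therefore $a=0$. ∎

Write $l^*=l^{a^*,y^*}$ and $p=[l^*(\cdot\mid0)]=(\alpha,\alpha,\beta)$, where $\alpha>\beta$. By Gibbs' inequality, $\kappa:=\langle p,y^*\rangle-\alpha$ is positive. Also
$$\kappa=(2\tau-1)\alpha-\sigma\beta<\sigma(\alpha-\beta).$$
Define
$$z=p+\kappa(e_1-e_2),\qquad z'=p-\kappa(e_1-e_2),\qquad \Pi=\{y:\langle z',y-e_2\rangle=0\}.$$
As $\sigma\downarrow\frac13$ we have $a^*\to0$, and hence $\kappa\to0$. So the four readings of $l^*$, as well as $\hat z$ and $\hat z'$, tend to $q$. We take $\sigma$ close enough to $\frac13$ that $z$ and $z'$ have positive entries.

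Since $\langle z,y^*\rangle=\langle z',y^*\rangle=\alpha+\kappa$, the score $u^{y^*}$ has two properties that we use repeatedly:

- on data with $[f]=z$, hypotheses 0 and 1 tie and strictly beat 2 and 3;
- on data with $[f]=z'$, hypotheses 0 and 2 tie and strictly beat 1 and 3.

In particular, $y^*\in\Pi$.

**Lemma A.3 (The curved boundary).** *The plane $\Pi$ has affine coordinates $(\xi,\eta)$, centered at $y^*$, with the following properties.*

1. *There is a smooth function $\psi$ with $\psi(0)=\psi'(0)=0$ and $\psi''(0)<0$ such that a point of $\Pi$ near $y^*$ lies in $M$ if and only if $\eta\ge\psi(\xi)$. On the graph of $\psi$ we have $G(a(y),y)=0$, for a continuous function $a(\cdot)$ with $a(y^*)=a^*$.*
2. *For every affine function $\chi(\xi)$ with sufficiently small coefficients, there is a distribution $z^\chi$ on $\{1,2,3\}$ such that, on $\Pi$, the function $\langle z^\chi,y-e_1\rangle$ is a positive constant multiple of $\eta-\chi(\xi)$. As the coefficients tend to zero, $z^\chi\to z$.*

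**Proof.** Set $\eta=\langle z,y-e_1\rangle$. Since $z+z'=2p$, on $\Pi$ we have
$$\eta=\langle z,y-y^*\rangle=2\langle p,y-y^*\rangle.$$
This function is nonconstant on $\Pi$, because $z$ and $z'$ are linearly independent. Complete it to affine coordinates $(\xi,\eta)$ centered at $y^*$.

(1) By Lemma A.2 and (3), there is a compact interval around $a^*$ such that, for all $y$ near $y^*$, we have $\partial_a^2G<0$ on the interval and $G<0$ at all positive $a$ outside it. By the implicit function theorem, the maximizer $a(y)$ on this interval is smooth in $y$. Put $g(y)=G(a(y),y)$. Near $y^*$, we have $y\in M$ if and only if $g(y)\ge0$.

At $y^*$ we have $g=0$ and
$$\nabla g=a^*(e^{a^*}+2)\,p,\qquad \nabla^2g=G_{yy}-\frac{G_{ya}G_{ya}^{\top}}{G_{aa}} .$$
The Hessian is positive definite, since $G_{aa}<0$ and $G_{yy}$ is diagonal with positive entries. In the coordinates of $\Pi$, this gives $g_\xi=0$, $g_\eta>0$ and $g_{\xi\xi}>0$ at the origin. The implicit function theorem now yields $\psi$, with $\psi''(0)=-g_{\xi\xi}/g_\eta<0$.

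(2) Since $\langle z',e_1-e_2\rangle=-2\kappa\ne0$, the point $e_1$ is not in $\Pi$. Therefore the map sending $h$ to the function $y\mapsto\langle h,y-e_1\rangle$ is a linear isomorphism from $\mathbb R^3$ onto the affine functions on $\Pi$. It sends $z$ to $\eta$. The preimage of $\eta-\chi(\xi)$ is close to $z$, so it has positive entries. Normalizing it gives $z^\chi$. ∎

## Appendix B. Proofs

### B.1 Proofs of Section 3

**Proof of Lemma 3.2.** This is the standard argument [1, 3, 4], applied along each sample path. Let $\phi_t$ be the vector of the agents' log-belief ratios of $\theta$ to $\theta'$, and let
$$x_t(i)=\log\frac{l_{i,t}(\omega_{it}\mid\theta)}{l_{i,t}(\omega_{it}\mid\theta')}.$$
Then
$$\phi_t=A^t\phi_0+\sum_{r=1}^tA^{t-r}x_r. \tag{5}$$
Almost surely, the interpretations converge to full-support limits and each agent's empirical signal frequencies converge to $f$. On this event $(x_t)$ is bounded, and its Cesàro means converge to the vector with entries $\langle f,\log l_{i,\infty}(\cdot\mid\theta)-\log l_{i,\infty}(\cdot\mid\theta')\rangle$.

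Primitivity gives $\sum_t\|A^t-\mathbf 1\pi^\top\|_\infty<\infty$. Hence $\phi_t=\mathbf 1\pi^\top\sum_{r\le t}x_r+O(1)$. Divide by $t$. ∎

### B.2 Proofs of Section 4

**Proof of Theorem 4.2.** We first treat $m=4$. Decrease $\varepsilon$, if necessary, so that the open ball $\mathcal O\subset\Delta(S)$ of radius $\varepsilon$ around $q$ lies in $\Delta_\gamma$. Fix $\sigma$ so that $\hat z$, $\hat z'$ and the readings of $l^*$ lie in $\mathcal O$. Finally, let $\rho>0$ be sufficiently small in terms of these choices and of $n$ and $b$. In particular, $\psi$ is strictly concave on $[-b\rho,(n+b)\rho]$.

*Step 1 (the agents).* Let $y^j\in\Pi$ have coordinates $(j\rho,\psi(j\rho))$, and put $a_j=a(y^j)$. Agent $j$ holds the interpretation $l_{j,0}=l^{a_j,y^j}$ of (2). These interpretations tend to $l^*$ as $\rho\to0$. We may therefore assume that all their readings lie in $\mathcal O$, and that $\max_ja_j\le\frac54\min_ja_j$.

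Let $I=[\rho/2,(n+\frac12)\rho]$. Let $\chi_{\rm c}$ be the chord of $\psi$ over $I$, and let $\chi_-,\chi_+$ be the tangents at the endpoints of $I$. The triangle
$$\mathcal K=\{y\in\Pi:\ \chi_{\rm c}(\xi)\le\eta\le\min(\chi_-(\xi),\chi_+(\xi))\}$$
is nondegenerate and contains every $y^j$. All its points have $\xi\in I$, and it shrinks to $y^*$ as $\rho\to0$. Thus $\mathcal K\subset Y$, and Lemma A.3(1) applies throughout $\mathcal K$.

*Step 2 (the tests).* A *test* is a triple $(f,\theta,\theta')$. A score $u$ *passes* it if $\langle f,u_\theta-u_{\theta'}\rangle\ge0$, and *violates* it otherwise. All test distributions below lie in $\mathcal O$. There are three groups of *frame tests*.

**(F1)** For each pair $\theta<\theta'$ in $\{1,2,3\}$, choose $k-1$ linearly independent distributions on which, under $u^{y^*}$, the hypotheses $\theta,\theta'$ tie and strictly beat the other two. Include $(f,\theta,\theta')$ for each chosen $f$. Include also $(f_{\rm av},\theta',\theta)$, where $f_{\rm av}$ is their average.

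Such distributions exist arbitrarily near $q$. Indeed, at $q$ hypotheses $1,2,3$ tie and strictly beat $0$, because $\sum_sy^*_s<1$. The admissible distributions near $q$ therefore form a nonempty relatively open subset of the $(k-2)$-dimensional set $\{f\in\Delta(S):[f](\theta)=[f](\theta')\}$.

**(F2)** Choose $k-2$ linearly independent distributions near $\hat z'$ with $[f]=z'$. Include $(f,0,2)$ for each of them, and $(f_{\rm av},2,0)$ for their average.

**(F3)** Include $(\hat z^{\chi_{\rm c}},0,1)$, $(\hat z^{\chi_-},1,0)$ and $(\hat z^{\chi_+},1,0)$.

This makes $3k+(k-1)+3=4k+2$ frame tests. Every $u^y$ with $y\in\mathcal K$ passes all of them.

Next, for $i=2-b,\dots,n$, let $\chi_i$ be the chord of $\psi$ over
$$J_i=\big((i-\tfrac23)\rho,\ (i+b-\tfrac13)\rho\big).$$
The $i$-th *chord test* is $(\hat z^{\chi_i},1,0)$. For $y\in\Pi$, the score $u^y$ passes it exactly when $\eta\le\chi_i(\xi)$. Lemma A.3(2) applies to all these chords and tangents, because their coefficients tend to zero with $\rho$.

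Give weight $b$ to each frame test and weight 1 to each chord test. The total weight is
$$W=(4k+2)b+(n+b-1)<n+(4k+3)b .$$

*Step 3 (what the frame forces).* We claim that a score $u$ passing all frame tests has one of two forms. Either its four vectors are equal, or
$$u_\theta=c+\lambda u^y_\theta\quad\text{for all }\theta,\qquad\text{with }c\in\mathbb R^S,\ \lambda>0,\ y\in\mathcal K. \tag{6}$$

In (F1), the reversed test at the average forces $\langle f,u_\theta-u_{\theta'}\rangle=0$ at every chosen $f$. These points span the hyperplane $\{[f](\theta)=[f](\theta')\}$ of $\mathbb R^S$. Hence
$$u_\theta(s)-u_{\theta'}(s)=\lambda_{\theta\theta'}\big(\mathbf 1\{[s]=\theta\}-\mathbf 1\{[s]=\theta'\}\big).$$
The identity $(u_1-u_2)+(u_2-u_3)=u_1-u_3$ forces the three multipliers to have a common value $\lambda$. So $u_\theta(s)=c(s)+\lambda\mathbf 1\{[s]=\theta\}$ for $\theta=1,2,3$ and some $c\in\mathbb R^S$.

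In the same way, (F2) makes $u_0-u_2$ orthogonal to the span of $\{f:[f]=z'\}$. This span contains $\hat z'$ and all differences of two unit vectors indexed by signals $s,s'\ge3$. Hence $u_0(s)=c(s)+x_{[s]}$ for some $x\in\mathbb R^3$ with $\langle z',x-\lambda e_2\rangle=0$.

The pairs $(x,\lambda)$ satisfying this last equation form a three-dimensional vector space. If $v^1,v^2,v^3$ are the vertices of $\mathcal K$, the pairs $(v^i,1)$ are a basis of it. Write $(x,\lambda)=\sum_it_i(v^i,1)$. Each test in (F3) requires a linear functional of $(x,\lambda)$ to be nonnegative. That functional vanishes at the two vertices on the corresponding side of $\mathcal K$, and is positive at the third. Hence all $t_i\ge0$.

If all $t_i$ vanish, the four vectors of $u$ are equal. Otherwise $\lambda=\sum_it_i>0$ and $y=x/\lambda\in\mathcal K$. This proves the claim.

*Step 4 (every interpretation violates weight at least $b$).* Consider an interpretation $l$ whose four readings are not all equal. Associate with it the score
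$$u_\theta=\big(\log l(\cdot\mid\theta)-\log l(\cdot\mid1)\big)/a,$$
where $a>0$ is chosen so that $u$ has Euclidean norm one. Let $\mathcal C$ be the closure of the set of these scores. It is compact, and none of its elements has four equal vectors.

Every $u\in\mathcal C$ violates tests of total weight at least $b$. This is immediate if it violates a frame test. Otherwise it has the form (6). Absorbing $c$ and $\lambda$ into $c_r$ and $a_r$, we may apply Lemma A.1, which gives $y\in M$. Thus the coordinates of $y$ satisfy $\xi\in I$ and $\eta\ge\psi(\xi)$.

Choose $j\in\{1,\dots,n\}$ with $|\xi/\rho-j|\le\frac12$. For each of the $b$ indices $i=j-b+1,\dots,j$ we have $\xi\in J_i$. Strict concavity then gives $\eta\ge\psi(\xi)>\chi_i(\xi)$. So $u$ violates these $b$ chord tests.

Violating a test is an open condition jointly in the score and the test distribution. By compactness of $\mathcal C$, the conclusion of this step persists, simultaneously for all $u\in\mathcal C$, when the test distributions are moved by a sufficiently small amount.

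*Step 5 (the environments).* Turn each test $(f,\theta,\theta')$ into the environment
$$\big((1-\zeta)f+\zeta\,l^*(\cdot\mid\theta),\ \theta\big),$$
with $\zeta\in(0,1)$ small enough for Step 4 to persist. Its data lie in $\mathcal O$. Let $Q$ be proportional to the weights.

If the readings of an interpretation are not all equal, Step 4 shows that a false hypothesis fits strictly better than the truth with $Q$-probability at least $b/W$. If they are all equal, the interpretation is accurate in no environment. This proves property 4.

For small $\rho$, every $y\in\mathcal K$ and every test $(f,\theta,\theta')$, two further facts hold. Under $u^y$, hypothesis $\theta$ strictly beats on $f$ the two hypotheses outside $\{\theta,\theta'\}$. Also, $u^y$ reads $l^*(\cdot\mid\theta)$ as $\theta$. Both follow by continuity from strict inequalities for $u^{y^*}$, since $\mathcal K\to y^*$ and $z^\chi\to z$ as $\rho\to0$. Taking convex combinations of these inequalities gives:

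> (∗) If $y\in\mathcal K$ and $u^y$ passes a test, then $u^y$ reads the data of the corresponding environment as its ground truth.

Agent $j$ passes every frame test. She passes chord test $i$ unless $j\rho\in J_i$, that is, unless $i\le j\le i+b-1$. With (∗), this proves property 2.

*Step 6 (belief-only learning).* Let $\max_j\pi_j\le1/(5b)$. By (2), the score $\sum_j\pi_j\log l_{j,0}$ has the same verdicts as $u^{\bar y}$, where
$$\bar y=\sum_jw_jy^j\in\mathcal K,\qquad w_j=\frac{\pi_ja_j}{\sum_i\pi_ia_i}\le\frac1{4b}.$$
By (∗) and Lemma 3.2, it suffices to show that $u^{\bar y}$ passes each chord test. For test $i$, put $h=\psi-\chi_i$. We must show that $\sum_jw_jh(j\rho)\le0$.

The function $h$ is concave, vanishes at the endpoints of $J_i$, and attains its maximum $H>0$ inside $J_i$. By concavity, $h\le0$ outside $J_i$, and $h\le-H$ at distance at least $|J_i|=(b+\frac13)\rho$ from $J_i$. At most $b$ of the points $j\rho$ lie in $J_i$, and at most $2b$ others lie at distance less than $|J_i|$ from it. Hence
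$$\sum_jw_jh(j\rho)\le H\cdot\frac b{4b}-H\Big(1-\frac{3b}{4b}\Big)=0 .$$
This proves property 3.

*Step 7 (coherence and further hypotheses).* Let $\mathcal T(\theta)$ be the set of distributions that the score $\frac1n\sum_j\log l_{j,0}$ reads as $\theta$. These regions are convex and disjoint. Since $n\ge5b$, Step 6 places the data of each environment in the region of its ground truth. For small $\rho$ we also have $l_{j,0}(\cdot\mid\theta)\in\mathcal T(\theta)$, because all $l_{j,0}$ tend to $l^*$, which reads $l^*(\cdot\mid\theta)$ as $\theta$. This proves property 1.

If $m>4$, give all agents the same pairwise distinct readings $g_\theta$ of the additional hypotheses, with $\gamma\log g_\theta(1)<\log\gamma$. On data in $\Delta_\gamma$, every agent ranks these hypotheses strictly below the first four, whose readings lie in $\Delta_\gamma$. Properties 2 and 3 are therefore unchanged. By Gibbs' inequality every agent reads $g_\theta$ as $\theta$, so property 1 persists. Property 4 follows by restricting an interpretation to the first four hypotheses. ∎

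**Proof of Theorem 4.1.** A uniformly chosen agent is accurate with probability at least $1-b/n$. With Lemma 3.2, this gives the upper bound.

For the lower bound, fix a consensual protocol with horizon $T$ and run it on the profile of Theorem 4.2. Let $P_f$ be the law of its limit when the data distribution is $f$. The limit depends on at most $nT$ signals. Hence, for every environment in the list, the total variation distance between $P_f$ and $P_q$ is at most $nT\varepsilon$. By Fubini's theorem and property 4,
$$\sum_{(f,\theta^\star)}Q(f,\theta^\star)\,P_f\{l:\ l\text{ does not read }f\text{ as }\theta^\star\}\ \ge\ \frac b{n+(4k+3)b}-nT\varepsilon. \tag{7}$$
Some environment has at least this failure probability, and it is admissible by property 2. Let $\varepsilon\to0$.

For the last assertion, apply Theorem 4.2 with $n=r_0$ and $b=1$. The list has $r_0+4k+2$ environments, and no interpretation is accurate in all of them. Choose a sublist that is minimal with this property. Agent $j$ is accurate everywhere except possibly in the $j$-th chord environment, so the sublist contains all $r_0$ chord environments. Its size $r$ therefore lies in $[r_0,r_0+4k+2]$. Some value of $r$ occurs along a sequence $\varepsilon\to0$. Fix that value and that sequence.

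Now let $b\ge1$ be arbitrary. For each environment in the sublist, minimality provides an interpretation that is accurate in the other $r-1$. Give this interpretation to $b$ agents. The resulting population has $rb$ agents, and at most $b$ of them are inaccurate in each environment of the sublist. Under the uniform distribution on the sublist, every interpretation is inaccurate with probability at least $1/r$. The argument for (7) gives $V(rb,b)\ge1/r$, which matches the upper bound. ∎

### B.3 Proofs of Section 5

We use the centerpoint theorem [16]. For any $n$ points of $\mathbb R^d$, counted with multiplicity, there is a point such that every closed halfspace containing it contains at least $n/(d+1)$ of the given points.

**Lemma B.1 (A score for the supermajority).** *If $n>mkb$, then for every initial profile there is a score that reads $f$ as $\theta$ whenever at least $n-b$ agents do.*

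**Proof.** Normalize each agent's score $\log l_{j,0}$ by subtracting its vector at one fixed hypothesis. This gives $n$ points in a space of dimension $d=(m-1)k$. Let $u$ be a centerpoint.

Suppose that at least $n-b$ agents read $f$ as $\theta$, and let $\theta'\ne\theta$. The closed halfspace $\{v:\langle f,v_\theta-v_{\theta'}\rangle\le0\}$ contains at most $b$ of the points. Since $b<n/(mk)\le n/(d+1)$, it does not contain $u$. ∎

We also need an elementary fact about exponential tilting. Let $p\in\operatorname{ri}\Delta(S)$, and let $\nu\in\mathbb R^S$ have a positive entry and satisfy $\langle p,\nu\rangle<0$. Then
$$\text{there is a unique }a>0\text{ with }\sum_sp(s)e^{a\nu(s)}=1. \tag{8}$$
Indeed, the sum is strictly convex in $a$, equals 1 with negative slope at $a=0$, and tends to infinity. The positive root is simple, so it depends continuously on $\nu$.

**Lemma B.2 (At most three hypotheses).** *If $m\le3$, then for every score $u$ there is an interpretation that reads $f\in\Delta_\gamma$ as $\theta$ whenever $u$ does.*

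**Proof.** Call $\theta$ *active* if $u$ reads some $f\in\Delta_\gamma$ as $\theta$. It suffices to construct readings for the active hypotheses. The others can then be given so little mass on signal 1 that they lose everywhere on $\Delta_\gamma$. With at most one active hypothesis there is nothing more to do.

Suppose exactly two hypotheses, 1 and 2, are active. Take $p\in\Delta_\gamma$ that $u$ reads as 2, and let $\nu=u_1-u_2$. With $a$ from (8), set $l(\cdot\mid2)=p$ and $l(\cdot\mid1)=pe^{a\nu}$.

Suppose all three are active. Put $\nu_1=u_1-u_3$ and $\nu_2=u_2-u_3$, and let
$$P=\{(\langle f,\nu_1\rangle,\langle f,\nu_2\rangle):f\in\operatorname{ri}\Delta(S)\}.$$
This set is convex and relatively open. It meets each of the three open sectors in which one hypothesis wins. These sectors are separated by the closed rays in directions $(1,1)$, $(0,-1)$ and $(-1,0)$, on which the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ respectively tie for first place.

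*Case 1: $0\in P$.* A line through the origin meets at most two of the sectors, so $P$ is two-dimensional. Hence $0$ is interior to the convex hull of the points $(\nu_1(s),\nu_2(s))$. For small $a>0$, it is also interior to the convex hull of the nearby points
$$a^{-1}\big(e^{a\nu_1(s)}-1,\ e^{a\nu_2(s)}-1\big),\qquad s\in S.$$
It is therefore a convex combination of them with positive weights $p(s)$. The readings $pe^{a\nu_1}$, $pe^{a\nu_2}$ and $p$ are normalized and reproduce the verdicts of $u$.

*Case 2: $0\notin P$.* A convex set that meets all three rays contains $0$. After relabeling the hypotheses, we may thus assume that $P$ misses the ray of $\{1,2\}$. Being connected, $P$ meets the boundaries of sectors 1 and 2, so it contains a nonzero point on each of the other two rays. It then has no point in the closed positive quadrant, since otherwise it would contain $0$.

Consequently, the verdicts $1,2,3$ imply the sign patterns $(+,-)$, $(-,+)$, $(-,-)$ respectively. They are therefore preserved when $\nu_1$ and $\nu_2$ are multiplied by different positive constants. Take $p\in\Delta_\gamma$ that $u$ reads as 3, and apply (8) to $\nu_1$ and $\nu_2$ separately. The readings $pe^{a_1\nu_1}$, $pe^{a_2\nu_2}$ and $p$ have the required verdicts. ∎

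**Proof of Theorem 5.1.** For $m\le3$, let everyone adopt the interpretation obtained by applying Lemma B.2 to the score of Lemma B.1.

For $k=2$, identify $f$ with $f(1)$. The data that agent $j$ reads as $\theta$ form an interval $R_j(\theta)$, possibly empty. Let $K_\theta$ be the set of data that at least $n-b$ agents read as $\theta$.

For $f\in K_\theta$, at most $b$ agents have no point of $R_j(\theta)$ weakly to the left of $f$. These sets of agents are nested as $f$ varies, so their union over $K_\theta$ has at most $b$ members. The same holds on the right. An agent outside both unions satisfies $K_\theta\subseteq R_j(\theta)$. Since $n>2mb$, some agent satisfies this inclusion for every $\theta$. Let everyone adopt her interpretation. ∎

**Proof of Proposition 5.2.** Let $o$ be the uniform distribution. Let $\mathbb S$ be the Euclidean unit sphere of $\{v\in\mathbb R^S:\sum_sv(s)=0\}$, which has dimension $k-2\ge1$. Choose $r>0$ such that $o+2rv\in\Delta_\gamma$ for all $v\in\mathbb S$.

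The vector $\nu_v=v-r\mathbf 1$ satisfies $\langle o,\nu_v\rangle=-r$ and $\langle o+2rv,\nu_v\rangle=r$. By (8), we obtain a continuous family of interpretations with
$$l^v(\cdot\mid2)=o,\qquad l^v(\cdot\mid1)=o\,e^{a(v)\nu_v}.$$
Put $c_0=r\min_va(v)>0$. Give any further hypotheses fixed readings that lose to both of these by at least $c_0$ on $\Delta_\gamma$, for every $v$. Then $l^v$ learns at rate at least $c_0$ in the environments $(o,2)$ and $(o+2rv,1)$.

Suppose the protocol succeeds whenever at least $n-1$ agents have rate at least $c_0$. For the profile $(l^{v_1},\dots,l^{v_n})$, let $\nu^*$ be the consensus log-likelihood ratio of hypothesis 1 to hypothesis 2. Success in $(o,2)$ gives $\langle o,\nu^*\rangle<0$. A constant log-likelihood ratio must be zero, so $\nu^*$ is not constant. Centering and normalizing it defines a continuous map $\Phi:\mathbb S^n\to\mathbb S$.

If at least $n-1$ of the $v_j$ equal $v$, success in $(o+2rv,1)$ gives $\langle v,\nu^*\rangle>0$, and hence $\langle v,\Phi\rangle>0$. The restriction of $\Phi$ to the diagonal is therefore homotopic to the identity, and has degree 1. When one coordinate varies and the others stay at a common base point, $\Phi$ remains in a hemisphere and has degree 0. But the homology class of the diagonal is the sum of the classes of these $n$ coordinate spheres. This is a contradiction. ∎

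### B.4 Proofs of Section 6

**Proof of Theorem 6.1.** (1) Define an interpretation $\bar l$ by $\log\bar l(\cdot\mid\theta)=\bar u_\theta+D_\theta\mathbf 1$. If $\bar l$ does not read $f$ as $\theta^\star$, then for some $\theta\ne\theta^\star$,
$$R\le\langle f,\bar u_{\theta^\star}-\bar u_\theta\rangle\le D_\theta-D_{\theta^\star}\le D.$$
Inequality (7) applies to the law of $\bar l$ and gives the claim.

(2) Let $u$ be the score of Lemma B.1. Subtract one constant from all its entries, so that they are nonpositive. For $a>0$ and each $\theta$, write
$$\frac1k\,e^{au_\theta(s)}=e^{-d_\theta}p_\theta(s),\qquad p_\theta\in\operatorname{ri}\Delta(S),\quad 0\le d_\theta\le a\|u\|_\infty .$$
For $x\ge0$, consider the readings
$$l'(s\mid\theta)=\frac{p_\theta(s)e^{(1-\pi_1)x\mathbf 1\{s=1\}}}{Z'(x)},\qquad l''(s\mid\theta)=\frac{p_\theta(s)e^{-\pi_1x\mathbf 1\{s=1\}}}{Z''(x)},$$
where $Z'(x)$ and $Z''(x)$ are the normalizing constants.

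The function $\Gamma_\theta(x)=\pi_1\log Z'(x)+(1-\pi_1)\log Z''(x)$ is strictly convex, and both it and its derivative vanish at $0$. It therefore increases from $0$ to infinity on $[0,\infty)$. Choose $x=x_\theta$ with $\Gamma_\theta(x_\theta)=d_\theta$. Give $l'$ to agent 1 and $l''$ to everyone else. Then
$$\bar u_\theta=\pi_1\log l'(\cdot\mid\theta)+(1-\pi_1)\log l''(\cdot\mid\theta)=au_\theta-(\log k)\mathbf 1 .$$
By Lemmas 3.2 and B.1, the population learns whenever at least $n-b$ agents are accurate.

In that case $R=a\min_{\theta\ne\theta^\star}\langle f,u_{\theta^\star}-u_\theta\rangle$, while $D=\max_\theta d_\theta\le a\|u\|_\infty$. Hence $R\ge cD$, with $c>0$ independent of $a$.

Finally, as $a\to0$, each $p_\theta$ tends to the uniform distribution and $d_\theta\to0$. For fixed $x>0$, the value $\Gamma_\theta(x)$ tends to a positive limit, so $x_\theta\to0$. Taking $a$ small enough for the given profile brings the readings of $l'$ and $l''$ within $\varepsilon'$ of each other. ∎
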